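# Chattering of discrete optimal feedback control: a Sturmian law for dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the controls generated by time-discrete dynamic programming for a smooth finite-dimensional system with finite horizon and free endpoint. These controls may oscillate at the scale of the time step $h$, and we ask in which order they take their values. Consider an arc of the limiting relaxed solution on which the Hamiltonian has exactly two minimizers, both nondegenerate, mixed in a proportion $\alpha(t)\in(0,1)$, and on which a strict condition of Kelley's type holds. We prove that (a) inside the arc, every discrete optimal control switches by sum-up rounding of a density that tends uniformly to $\alpha$, and (b) for controls within $o(h^2)$ of the discrete optimum, blocks of $\ell$ steps occur with Sturmian frequencies, provided that $\alpha(t)$ is, for almost every $t$, not a fraction with denominator at most $\ell$. This holds in every dimension and for every smooth consistent one-step scheme, without second order sufficient conditions. For the Euler scheme we extend the results to first order singular arcs of single-input affine systems with a uniform control mesh, under a sign or constancy condition on the control field. Examples show that the tolerance $o(h^2)$ is sharp and that the arithmetic condition cannot be omitted.

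**Keywords** Dynamic programming · Optimal feedback control · Singular arc · Sum-up rounding · Sturmian word

**AMS Subject Classifications** 49L20 · 49M25 · 49J45 · 68R15

## 1 Introduction

Dynamic programming delivers an optimal control in feedback form. In computations, the Hamilton–Jacobi–Bellman equation is replaced by a recursion on a time grid, and the control is read off from the minimum in this recursion. The convergence of the resulting values is well understood; see [7,11], and [2,9] for recent estimates with a finite horizon.

Guo and Wu [13] proved that, for finite horizon problems without discount, these controls form a minimizing sequence. Two features of their construction lead to our question. They allow the minimum to be attained at several controls, of which they take one of least norm. Their algorithm also replaces the control set by a finite mesh. If the limiting problem calls for a mixture of two values, or for a value between two mesh points, the computed controls must then oscillate. Convergence of the costs determines at best the proportions of the mixture. It does not determine the order in which the values are applied.

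The error analysis known to us concerns either values or convergent controls. Alt, Felgenhauer and Seydenschwanz [3] estimate Euler solutions of control-affine problems under a growth condition. Felgenhauer [12] proves first order convergence for semilinear bang-singular-bang problems under second order conditions. Karlsson et al. [16] identify the leading error of the value for a $C^2$ Hamiltonian. Oscillations on singular arcs are usually treated as artifacts and penalized, as in [4].

In mixed-integer control, Sager, Bock and Diehl [21] show that the *sum-up rounding* of a relaxed control reproduces its trajectory up to $O(h)$. This gives a good feasible control but does not describe the optimal ones. The same recursion is the first order sigma-delta modulator, whose relation to optimal quantization with a quadratic cost is studied in [20]. For a constant density it generates mechanical words, called Sturmian when the density is irrational [18, Ch. 2]. Such words are known to be optimal in special models: convex lattice gases [15], queues [14], and certain switched linear systems [6]. For a one-dimensional double-well problem, Müller [19] and Alberti and Müller [1] showed that a singular perturbation selects periodic oscillations. We ask what the time grid selects in a general nonlinear control problem.

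Given $T>0$ and a compact set $\mathbb U\subset\mathbb R^m$, consider
$$
y'=f(y,t,u),\quad y(0)=z\in\mathbb R^n,\qquad J(u)=\int_0^TL(y,t,u)\,dt+\psi(y(T)).\tag{1.1}
$$
Throughout, $f,L,\psi$ are $C^\infty$, and they and their derivatives are bounded when $u$ stays in a bounded set. Only their values near the reachable set matter. With $h=T/N$ and $s_j=jh$, the scheme of [13] is
$$
w_h(x,s_j)=\min_{u\in\mathbb U}\{hL(x,s_j,u)+w_h(x+hf(x,s_j,u),s_{j+1})\},\qquad w_h(\cdot,T)=\psi.\tag{1.2}
$$
For a compact interval $I\subset[0,T]$, write $I_h=\{j:[s_j,s_{j+1}]\subset I\}$.

**Definition 1.1** Let $\alpha:I\to(0,1)$ be continuous. A family of binary words $\theta^h=(\theta_j)_{j\in I_h}$ obeys the *rounding law* with density $\alpha$ on $I$ if, for small $h$, there are numbers $Z_j$ and $\alpha_j^h$ such that
$$
Z_{j+1}=Z_j+\alpha_j^h-\theta_j,\qquad |Z_j|,|Z_{j+1}|<\tfrac12\qquad(j\in I_h),\tag{1.3}
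$$
and $\max_j|\alpha_j^h-\alpha(s_j)|\to0$ as $h\to0$.

Thus $\theta_j=\lfloor Z_j+\alpha_j^h+\frac12\rfloor$. The word is the sum-up rounding of $\alpha^h$, started from some initial phase.

Our contributions are the following.

(a) Inside an arc with two nondegenerate minimizers, both in use, and a strict Kelley condition, the discrete optimal controls obey the rounding law, however ties are broken (Theorem 3.1).

(b) The same law holds for the Euler scheme on first order singular arcs of affine systems, in three cases listed in Sect. 4, with boundedly many exceptional steps in one of them (Theorem 4.1).

(c) On these arcs, and away from rational densities of small denominator, every finite pattern has an explicit limit frequency (Theorem 5.1). In particular, if $\alpha\ne\frac12$ almost everywhere, the controls switch asymptotically as often as the density permits.

The proofs rest on interchanging two neighbouring controls. This is a discrete relative of Kelley's variation [17], and exchange arguments are familiar from lattice models such as [15]. The interchange changes the cost at order $h^3$, while its second order effect on the remaining trajectory is $O(h^4)$. For this reason no global convexity or coercivity is needed.

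Sect. 2 contains the setting and two lemmas. Sects. 3 and 4 prove the rounding law. Sect. 5 gives the frequencies and examples, and Sect. 6 states what remains open.

## 2 Time-discretization scheme

Put $X=(y,t,c)$, $F=(f,1,L)$, $\Psi(X)=\psi(y)+c$ and $X_0=(z,0,0)$. We consider any one-step scheme
$$
X_{j+1}=\Phi_{u_j}(X_j),\qquad \Phi_u(X)=X+hF(X,u)+h^2R(X,u,h),\tag{2.1}
$$
where $R$ is smooth and bounded in the same sense as the data. Runge–Kutta methods and the exact flow, with the control frozen on each step, are included. For $u^h=(u_0,\dots,u_{N-1})\in\mathbb U^N$, set $J^h(u^h)=\Psi(X_N)$ and $J^h_*=\min J^h$. When $R=0$, we have $J_*^h=w_h(z,0)$, and the feedback of (1.2) generates a minimizer [13, Theorem 4.1].

Fix $u^h$, and define
$$
W_j=\Psi\circ\Phi_{u_{N-1}}\circ\dots\circ\Phi_{u_j},\qquad P_j=DW_j(X_j),\qquad \zeta_j=(X_j,P_j).
$$
Here $W_j=W_{j+1}\circ\Phi_{u_j}$, and $\Phi_u-\mathrm{id}$ is $O(h)$ with all its derivatives. By the discrete Gronwall inequality, the derivatives of $W_j$ of orders one to three are bounded uniformly in $j$, $h$ and $u^h$. The chain rule gives $D^2W_{j+1}(X_{j+1})-D^2W_j(X_j)=O(h)$. With $H(\zeta,u)=PF(X,u)$, it also gives
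$$
\zeta_{j+1}=\zeta_j+h(H_P,-H_X)(\zeta_j,u_j)+O(h^2).\tag{2.2}
$$
If a change of the controls before time $s_i$ moves $X_i$ to $X_i'$, then the cost changes by
$$
P_i(X_i'-X_i)+O(|X'_i-X_i|^2).\tag{2.3}
$$

We identify $u^h$ with a step function. It *converges* to a relaxed control $\mu=(\mu_t)$ if $\int g(t,u^h(t))dt\to\iint g(t,u)\mu_t(du)dt$ for all continuous $g$. Every sequence has a convergent subsequence, and the limit is an optimal relaxed control if $J^h(u^h)-J^h_*\to0$; see [22] for this framework. By (2.2), the Arzelà–Ascoli theorem and uniqueness for ordinary differential equations,
$$
\max_j|\zeta_j-\zeta(s_j)|\to0,\tag{2.4}
$$
where $\zeta=(X,P)$ solves $\dot\zeta=\int(H_P,-H_X)(\zeta,u)\mu_t(du)$ with $X(0)=X_0$ and $P(T)=D\Psi(X(T))$. Below, limits are taken along such a sequence, and all $O$ and $o$ terms are uniform in $j$.

**Definition 2.1** The sequence $u^h$ is *stable* if there are $\eta_h\ge0$ with $\eta_h\to0$ such that no change of at most two entries of $u^h$ lowers $J^h$ by more than $\eta_hh^3$.

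Minimizers are stable with $\eta_h=0$. Any sequence with $J^h(u^h)-J^h_*=o(h^3)$ is also stable. The next lemma is a finite version of Ekeland's principle [10].

**Lemma 2.1** *If $J^h(u^h)-J_*^h=o(h^2)$, then $u^h$ differs in $o(N)$ entries from a stable sequence.*

*Proof* Let $J^h(u^h)-J_*^h\le\eta_h^2h^2$ with $0<\eta_h\to0$. As long as some change of at most two entries gains more than $\eta_hh^3$, carry it out. The process stops after at most $\eta_h/h$ changes. □

**Lemma 2.2** *Let $\theta_j\in\{0,1\}$ and $Z_j\in\mathbb R$ for $j_-\le j\le j_+$. Suppose that*

(i) *$Z_{j+1}\ge Z_j$ when $\theta_j=0$, and $Z_{j+1}\le Z_j$ when $\theta_j=1$;*

(ii) *$(\theta_j-\theta_{j-1})Z_j\le M$ whenever $\theta_j\ne\theta_{j-1}$.*

*If both letters occur in $[j_-,j]$ and both occur in $[j,j_+]$, then $|Z_j|\le M$.*

*Proof* Suppose $Z_j>M$. If $\theta_j=0$, then $Z_{j+1}>M$ by (i), so $\theta_{j+1}=0$ by (ii). By induction $\theta=0$ on $[j,j_+]$. If $\theta_j=1$, then $\theta_{j-1}=1$ by (ii), so $Z_{j-1}>M$ by (i). By induction $\theta=1$ on $[j_-,j]$. Both conclusions are excluded. The case $Z_j<-M$ follows on replacing $(\theta,Z)$ by $(1-\theta,-Z)$. □

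To prove the rounding law, it suffices to find $Z_j$ with
$$
|Z_j|\le\tfrac12+\varepsilon_h,\qquad Z_{j+1}-Z_j=\alpha(s_j)-\theta_j+o(1),\qquad 0<\varepsilon_h\to0.\tag{2.5}
$$
Indeed, one divides $Z_j$ by $1+3\varepsilon_h$ and then defines $\alpha_j^h$ by (1.3).

## 3 Arcs with two minimizing controls

We call a minimizer on $\mathbb U$ *nondegenerate* if, near it, $\mathbb U$ is described by finitely many smooth equalities and inequalities for which linear independence of the active gradients, strict complementarity and the second order sufficient condition of nonlinear programming hold. Examples are isolated points of $\mathbb U$, interior minimizers with positive definite Hessian, and endpoints of an interval with nonzero derivative.

We use the classical sensitivity theorem [5, Ch. 5]. Let $g(u,\lambda)$ be smooth, and let $a$ be a nondegenerate minimizer of $g(\cdot,\lambda_0)$. Then there are a ball $\mathcal B$ about $a$ and $c>0$ such that, for $\lambda$ near $\lambda_0$, the function $g(\cdot,\lambda)$ has a unique minimizer $a(\lambda)$ on $\mathbb U\cap\mathcal B$. This minimizer is smooth in $\lambda$ and satisfies
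$$
g(u,\lambda)-g(a(\lambda),\lambda)\ge c|u-a(\lambda)|^2\qquad(u\in\mathbb U\cap\mathcal B).
$$
The minimum value has derivative $g_\lambda(a(\lambda),\lambda)$.

Our first assumption on a compact interval $I$ is:

**(A1)** For $t\in I$, the function $H(\zeta(t),\cdot)$ has exactly two minimizers $a_0(t)$, $a_1(t)$ on $\mathbb U$. They are nondegenerate and continuous in $t$.

They extend to smooth local minimizers $a_i(\zeta)$ near the arc. Put $H^i(\zeta)=H(\zeta,a_i(\zeta))$. Write $\{K,G\}=K_P\cdot G_X-K_X\cdot G_P$ for the derivative of $G$ along the Hamiltonian flow of $K$, and define
$$
\sigma=H^1-H^0,\qquad \rho=\{H^0,H^1\},\qquad \gamma=-\{\sigma,\rho\},\qquad \Lambda=\{H^0,\rho\}/\gamma .\tag{3.1}
$$
For any number $v$, these definitions give
$$
\{H^0+v\sigma,\sigma\}=\rho,\qquad \{H^0+v\sigma,\rho\}=\gamma(\Lambda-v).\tag{3.2}
$$

**(A2)** For $t\in I$, we have $\gamma(\zeta(t))>0$ and $\alpha(t):=\Lambda(\zeta(t))\in(0,1)$.

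For affine systems, $\gamma>0$ is the strict form of Kelley's condition [17]. We shall see that $\alpha(t)$ is the weight of $a_1(t)$ in $\mu_t$. The *mode* of $u_j$ is
$$
\theta_j=1\ \text{ if }\ |u_j-a_1(s_j)|<|u_j-a_0(s_j)|,\qquad \theta_j=0\ \text{ otherwise}.\tag{3.3}
$$

**Theorem 3.1** [Rounding law] *Let $u^h$ be stable and convergent, and let (A1), (A2) hold on $I$. Then $u_j=a_{\theta_j}(\zeta_j)+O(h)$ for $j\in I_h$. On every compact interval $I'$ in the interior of $I$, the words $\theta^h$ obey the rounding law with density $\alpha$, and one may take $\alpha_j^h=\Lambda(\zeta_j)+O(h+\eta_h)$.*

*Proof* *Step 1: changing one control.* Replace $u_j$ by $v\in\mathbb U$. By (2.3) and stability,
$$
H(\zeta_j,u_j)\le H(\zeta_j,v)+Ch|v-u_j|+\eta_hh^2.
$$
By (2.4) and (A1), this implies $u_j-a_{\theta_j}(s_j)\to0$ uniformly. Now take $v=a_{\theta_j}(\zeta_j)$. Quadratic growth gives $c|v-u_j|^2\le Ch|v-u_j|+\eta_hh^2$, so $u_j-v=O(h)$. Hence (2.2) becomes
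$$
\zeta_{j+1}=\zeta_j+h(H_P^{\theta_j},-H_X^{\theta_j})(\zeta_j)+O(h^2).\tag{3.4}
$$

Let $\hat\alpha$ be a weak-$*$ limit point of $\theta^h$ on $I$. By (3.4), $\zeta$ follows the Hamiltonian flow of $H^0+\hat\alpha(t)\sigma$. Since $\sigma(\zeta(t))=0$ by (A1), formula (3.2) gives first $\rho(\zeta(t))=0$ and then $\hat\alpha=\alpha$. Therefore
$$
\theta^h\rightharpoonup\alpha,\qquad \max_{j\in I_h}|\rho(\zeta_j)|\to0.\tag{3.5}
$$

*Step 2: interchanging two modes.* Consider the smooth function
$$
h^{-1}P(\Phi_v\Phi_uX-X)=H(\zeta,u)+H(\zeta,v)+hP\big[DF(X,v)F(X,u)+R(X,u,0)+R(X,v,0)\big]+O(h^2).
$$
Let $G_{01}(\zeta,h)$ be its minimum over $(u,v)\in\mathbb U^2$ near $(a_0,a_1)$, and let $G_{10}(\zeta,h)$ be its minimum near $(a_1,a_0)$. At $h=0$ both minimizers are nondegenerate. Thus the minimizers and the minima are smooth in $(\zeta,h)$ up to $h=0$.

Both minima equal $H^0+H^1$ at $h=0$. In the difference of their $h$-derivatives at $h=0$ the terms containing $R$ cancel, leaving $H^1_X\cdot H^0_P-H^0_X\cdot H^1_P=\rho$. Consequently
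$$
G_{01}-G_{10}=hS(\zeta,h),\qquad S\text{ smooth},\qquad S(\cdot,0)=\rho.\tag{3.6}
$$

Suppose that $(\theta_{j-1},\theta_j)=(0,1)$, and put $\tilde\zeta_j=(X_{j-1},P_{j+1})$. Replace $(u_{j-1},u_j)$ by the pair that attains $G_{10}(\tilde\zeta_j,h)$. By Step 1, this pair equals $(u_j,u_{j-1})+O(h)$, so $X_{j+1}$ moves by $O(h^2)$. The original pair is admissible in the definition of $G_{01}(\tilde\zeta_j,h)$. By (2.3), the cost therefore changes by at most
$$
h(G_{10}-G_{01})(\tilde\zeta_j,h)+O(h^4)=-h^2S(\tilde\zeta_j,h)+O(h^4).
$$
The pattern $(1,0)$ is treated in the same way, with the opposite sign. Stability yields
$$
e_j\,S(\tilde\zeta_j,h)\le Ch^2+\eta_hh\qquad\text{whenever } e_j:=\theta_j-\theta_{j-1}\ne0.\tag{3.7}
$$

*Step 3: the phase.* Let $\bar H=(H^0+H^1)/2$, and define
$$
Z_j=\frac{S-h(\rho_X\cdot\bar H_P+\rho_P\cdot\bar H_X)}{h\gamma}\,(\zeta_j,h).\tag{3.8}
$$
By (3.4),
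$$
\tilde\zeta_j=\zeta_j-h\big(H_P^{\theta_{j-1}},H_X^{\theta_j}\big)(\zeta_j)+O(h^2).
$$
At a switch we have $H^{\theta_{j-1}}=\bar H-e_j\sigma/2$ and $H^{\theta_j}=\bar H+e_j\sigma/2$. Taylor's formula then gives
$$
\begin{aligned}
S(\tilde\zeta_j,h)&=h\gamma(\zeta_j)Z_j+\tfrac12he_j(\rho_X\cdot\sigma_P-\rho_P\cdot\sigma_X)(\zeta_j)+O(h^2)\\
&=h\gamma(\zeta_j)\big(Z_j-\tfrac12e_j\big)+O(h^2).
\end{aligned}
$$
Thus (3.7) becomes
$$
e_jZ_j\le\tfrac12+C(h+\eta_h)\qquad\text{at every switch}.\tag{3.9}
$$

Next, $hZ_j$ is a smooth function of $(\zeta_j,h)$ that reduces to $\rho/\gamma$ at $h=0$. By (3.4) and (3.2),
$$
Z_{j+1}-Z_j=\{H^{\theta_j},\rho/\gamma\}(\zeta_j)+O(h)=\Lambda(\zeta_j)-\theta_j+O(|\rho(\zeta_j)|+h).\tag{3.10}
$$
By (2.4) and (3.5), the right side equals $\alpha(s_j)-\theta_j+o(1)$.

*Step 4: conclusion.* Since $0<\alpha<1$ on the compact interval $I$, formula (3.10) gives hypothesis (i) of Lemma 2.2 for small $h$. Hypothesis (ii) is (3.9). By (3.5), both letters occur in each component of $I\setminus I'$. Hence $|Z_j|\le\frac12+C(h+\eta_h)$ for $s_j\in I'$, which proves (2.5).

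This bound also gives $\rho(\zeta_j)=O(h)$ on $I'$. Inserting it in (3.10) yields the stated form of $\alpha_j^h$. □

## 4 Singular arcs and the control mesh

In this section $R=0$, $m=1$ and $F(X,u)=F_0(X)+uF_1(X)$. The control set is $[0,1]$ or a mesh $\mathbb U_d=\{0,d,2d,\dots,1\}$, where $1/d\in\mathbb N$ is fixed. On a singular arc all controls minimize $H$, so we must also find which two values are used.

Define $\sigma,\rho,\gamma,\Lambda$ by (3.1) with $H^0=PF_0$ and $H^1=P(F_0+F_1)$. Assume that
$$
\sigma(\zeta(t))=0,\qquad \gamma(\zeta(t))>0\qquad(t\in I).\tag{4.1}
$$
By (3.2), $\rho(\zeta(t))=0$ on $I$, and the weak limit of $u^h$ there is $\bar u(t)=\Lambda(\zeta(t))$.

Put $\kappa=P\,DF_1F_1$. This is the coefficient of $u^2$ in $H_X\cdot H_P$, the product appearing in the error density of [16]. We consider three cases.

**(B1)** $\kappa(\zeta(t))>0$ on $I$, the control set is $\mathbb U_d$ or $[0,1]$, and $(a_0,a_1)=(0,1)$.

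**(B2)** $\kappa(\zeta(t))<0$ on $I$, the control set is $\mathbb U_d$, and $a_0<a_1$ are adjacent mesh points.

**(B3)** $F_1$ is constant, the control set is $\mathbb U_d$, and $a_0<a_1$ are adjacent mesh points.

In each case we assume $a_0<\bar u<a_1$ on $I$. We put $b=a_1-a_0$ and $\alpha=(\bar u-a_0)/b$, and define $\theta_j$ by (3.3).

**Theorem 4.1** [Rounding law on a singular arc] *Let $u^h$ be stable and convergent. Assume (4.1), one of (B1)–(B3), and $a_0<\bar u<a_1$ on $I$. Let $I'$ be a compact interval in the interior of $I$. Then, for small $h$ and $j\in I'_h$, we have $u_j=a_{\theta_j}$, up to an error less than $\sqrt h$ if $\mathbb U=[0,1]$, and the rounding law holds with density $\alpha$. In case (B1), a set of indices of cardinality bounded independently of $h$ must be excepted from both assertions.*

*Proof* Put $r_j=\rho(\zeta_j)/(h\gamma(\zeta_j))$. As in (3.10),
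$$
r_{j+1}-r_j=\bar u(s_j)-u_j+o(1).\tag{4.2}
$$

*Step 1: case (B3).* Here $\rho=-P\,DF_0F_1$ and $\gamma=PD^2F_0(F_1,F_1)$. Replace $(u_{j-1},u_j)$ by $(u_{j-1}+ed,\,u_j-ed)$, where $e=\pm1$. This moves $X_{j+1}$ by $h[F_0(X_j+hedF_1)-F_0(X_j)]$. By (2.3), the cost changes by
$$
h^3d^2\gamma(\zeta_j)\big(\tfrac12-eZ_j\big)+O(h^4),\qquad Z_j:=\frac{\rho(X_j,P_{j+1})}{hd\,\gamma(\zeta_j)}.
$$
Since $P_{j+1}=P_j-hP_jDF_0(X_j)+O(h^2)$, the difference $dZ_j-r_j$ is a smooth function of $\zeta_j$ up to $O(h)$. So (4.2) gives $Z_{j+1}-Z_j=(\bar u(s_j)-u_j)/d+o(1)$.

Let $\varepsilon_h=C(h+\eta_h)$ with $C$ large. If $Z_j>\frac12+\varepsilon_h$, stability forces the change with $e=1$ to be inadmissible. This means $u_j=0$ or $u_{j-1}=1$. In the first case $Z_{j+1}>Z_j$, hence $u_{j+1}=0$, and so on up to the right end of $I$. In the second case $Z_{j-1}>Z_j$, hence $u_{j-2}=1$, and so on down to the left end. For $s_j\in I'$, both contradict $u^h\rightharpoonup\bar u$.

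By symmetry, $|Z_j|\le\frac12+\varepsilon_h$ on $I'$. It follows that $|u_j-\bar u(s_j)|\le d+o(1)$, so $u_j\in\{a_0,a_1\}$ and (2.5) holds.

The remaining steps treat (B1) and (B2).

*Step 2: a transfer between two entries.* For $i<j$ in $I_h$, let $g(\tau)$ be the cost after replacing $(u_i,u_j)$ by $(u_i+\tau,u_j-\tau)\in[0,1]^2$. We have $\partial_jJ^h=hP_{j+1}F_1(X_j)$. Also, $\partial_iX_j$ and $\partial_iX_{j+1}$ both equal $hF_1(X_i)+O(h(s_j-s_i))$.

Write $q=D^2W_{j+1}(X_{j+1})(F_1(X_j),F_1(X_j))$. By the estimates of Sect. 2, up to errors $O(h^2(s_j-s_i))$,
$$
\partial_i^2J^h=h^2q,\qquad \partial_j^2J^h=h^2q,\qquad \partial_i\partial_jJ^h=h^2(q+\kappa(\zeta_i)).
$$
Varying $\tau$ changes the states and costates by $O(h)$. Hence, uniformly in $\tau$,
$$
g''(\tau)=-2h^2\big[\kappa(\zeta_i)+O(s_j-s_i)\big].\tag{4.3}
$$

In case (B1), let $\tau_h=d$ for $\mathbb U_d$ and $\tau_h=\sqrt h$ for $[0,1]$. Call $j$ *exceptional* if $\tau_h\le u_j\le1-\tau_h$. Suppose two exceptional indices satisfy $s_j-s_i\le\delta$, where $\delta$ is a small constant. Then (4.3) gives
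$$
g(\tau_h)+g(-\tau_h)-2g(0)\le-ch^2\tau_h^2\le-ch^3,
$$
which contradicts stability. So exceptional indices are more than $\delta/h$ apart, and their number is bounded. In case (B2), no index is called exceptional. In both cases, a nonexceptional $u_j$ is at most $a_0+o(1)$ or at least $a_1-o(1)$.

*Step 3: $r_j$ is bounded.* The difference $\Phi_v\Phi_u-\Phi_u\Phi_v$ is antisymmetric in $(u,v)$ and is $O(h^2)$. Thus
$$
\Phi_v\Phi_uX-\Phi_u\Phi_vX=h^2(v-u)V(X,u,v,h),
$$
where $V$ is smooth and symmetric in $(u,v)$, and $PV(X,u,v,0)=\rho(X,P)$. Interchange $u_{j-1}$ and $u_j$. If $|u_j-u_{j-1}|\ge b/3$, then (2.3) and stability give
$$
\operatorname{sgn}(u_j-u_{j-1})\,P_{j+1}V(X_{j-1},u_{j-1},u_j,h)\le o(h).\tag{4.4}
$$
In particular, $\operatorname{sgn}(u_j-u_{j-1})\,r_j\le C$ at such indices.

Delete the exceptional indices, and subtract from $r$ the increments made at them. This alters $r$ by a bounded amount. By (4.2), the remaining sequence satisfies hypothesis (i) of Lemma 2.2.

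A switch in the remaining word spans at most two original steps. One of them changes $u$ by at least $b/3$ in the direction of the switch. Hence hypothesis (ii) holds with some constant $M$. By weak convergence, both letters occur in every fixed subinterval. Lemma 2.2 therefore gives $|r_j|\le C$ on a compact interval $I''\subset\operatorname{int}I$ whose interior contains $I'$.

By (4.2), there is then a constant $\ell_0$ that bounds the length of any run of consecutive nonexceptional indices of equal mode in $I''$.

*Step 4: only two values occur in case (B2).* By (2.2),
$$
P_{i+1}F_1(X_i)=\sigma(\zeta_i)-hP_iDF_0F_1(X_i)-hu_i\kappa(\zeta_i)+O(h^2).
$$
On $I''$ we also have $\sigma(\zeta_{l+1})-\sigma(\zeta_l)=h\rho(\zeta_l)+O(h^2)=O(h^2)$, by Step 3. These formulas give $g'(0)=-h^2[\kappa(\zeta_i)(u_i-u_j)+O(s_j-s_i)]$. Together with (4.3),
$$
g(\tau)-g(0)=-h^2\big[\kappa(\zeta_i)\,\tau(u_i-u_j+\tau)+O(s_j-s_i)\big].
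$$
If $|u_i-u_j|\ge2d$, take $\tau=-d\operatorname{sgn}(u_i-u_j)$. When $s_j-s_i$ is below a small constant $\delta$, this lowers the cost by at least $ch^2$, which is impossible.

So the values in any time window of length $\delta$ differ by at most $d$. By weak convergence, each such window contains a value at most $a_0$ and a value at least $a_1$. All its values therefore lie in $\{a_0,a_1\}$.

*Step 5: conclusion.* We now know that $u_j=a_{\theta_j}+o(1)$ at all nonexceptional indices of $I''_h$. Form the quantities of Sect. 3 for the two-point control set $\{a_0,a_1\}$. In place of $\rho,\gamma,\Lambda$ they are $b\rho$, $b^2\gamma$ and $(\Lambda-a_0)/b$, and $S=bPV(X,a_0,a_1,h)$.

At nonexceptional indices, (3.4) holds with remainder $o(h)$. Since $V$ is symmetric in $(u,v)$ and independent of $(u,v)$ at $h=0$, inequality (4.4) gives (3.7) with right side $o(h)$. Step 3 of the proof of Theorem 3.1 then gives (3.9) and (3.10) with errors $o(1)$.

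If $[j-\ell_0,j+\ell_0]$ contains no exceptional index, Lemma 2.2 applies on that window and yields $|Z_j|\le\frac12+o(1)$. This proves (2.5) outside a set of bounded cardinality, which is empty in case (B2). □

For exact minimizers in case (B1) with $\mathbb U=[0,1]$, one may take $\tau$ arbitrarily small in Step 2. All but boundedly many $u_j$, $j\in I_h$, then equal $0$ or $1$ exactly.

## 5 Frequencies of the patterns

### 5.1 The limit frequencies

The mechanical word of slope $\alpha$ and phase $\xi\in[0,1)$ has the letters $\lfloor\xi+(i+1)\alpha\rfloor-\lfloor\xi+i\alpha\rfloor$, $i\ge0$. For $\omega\in\{0,1\}^\ell$, let $\nu_\alpha(\omega)$ be the measure of the set of phases for which this word begins with $\omega$. For irrational $\alpha$, this is the frequency of $\omega$ in a Sturmian word of slope $\alpha$.

Put $D_i=\omega_0+\dots+\omega_{i-1}-i\alpha$. The word begins with $\omega$ exactly when $D_i\le\xi<1+D_i$ for $0\le i\le\ell$. Therefore
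$$
\nu_\alpha(\omega)=\Big(1-\max_{0\le i\le\ell}D_i+\min_{0\le i\le\ell}D_i\Big)_+ .\tag{5.1}
$$
Let $\mathcal F_\ell$ be the set of fractions with denominator at most $\ell$.

**Theorem 5.1** [Sturmian frequencies] *Let $u^h$ be convergent, and let the assumptions on the arc in Theorem 3.1 or Theorem 4.1 hold on $I$.*

(i) *Suppose that $u^h$ is stable and that $\alpha$ avoids $\mathcal F_\ell$ on a compact interval $I'$ in the interior of $I$. For small $h$, every block of $\ell$ consecutive modes in $I'$ is one of the $\ell+1$ words with $\nu_{\alpha(t)}(\omega)>0$, $t\in I'$. In case (B1), boundedly many positions are excepted.*

(ii) *Suppose that $u^h$ is stable or that $J^h(u^h)-J^h_*=o(h^2)$. If $\alpha(t)\notin\mathcal F_\ell$ for almost every $t\in I$, then for every $\omega\in\{0,1\}^\ell$,*
$$
h\,\#\{j:\ j,\ j+\ell-1\in I_h,\ (\theta_j,\dots,\theta_{j+\ell-1})=\omega\}\ \to\ \int_I\nu_{\alpha(t)}(\omega)\,dt.\tag{5.2}
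$$

*Proof* (i) On $I'$, the numbers $i\alpha(t)$, $1\le i\le\ell$, have constant integer parts $n_i$. Their fractional parts are nonzero and distinct, and keep a fixed order. List the indices as $i_1,\dots,i_\ell$ by increasing fractional part.

For small $h$, the sums $\beta_i(j)=\alpha_j^h+\dots+\alpha_{j+i-1}^h$ have the same integer parts and the same order of fractional parts. Summing (1.3), we obtain
$$
E_i(j):=\theta_j+\dots+\theta_{j+i-1}-n_i=\big\lfloor\beta_i(j)-n_i+Z_j+\tfrac12\big\rfloor\in\{0,1\}.
$$
Consequently
$$
0\le E_{i_1}\le\dots\le E_{i_\ell}\le1.\tag{5.3}
$$
There are $\ell+1$ such binary vectors, and each determines the block. The mechanical words have the same description, with $E_i=\lfloor i\alpha-n_i+\xi\rfloor$. For them, each of the $\ell+1$ vectors occurs on a set of phases of positive measure. This proves (i).

(ii) By Lemma 2.1 we may assume stability, since changing $o(N)$ entries affects neither $\mu$ nor the limit in (5.2). The set of interior points of $I$ where $\alpha\notin\mathcal F_\ell$ is open and has full measure. It is therefore enough to prove (5.2) on an interval $I'$ as in (i).

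There, the indicator of each of the $\ell+1$ blocks is the difference of two consecutive members of the chain (5.3), its ends $0$ and $1$ included. Summing (1.3) gives $h\sum_j\theta_j\to\int_{I'}\alpha\,dt$, and hence
$$
h\sum_jE_i(j)\to\int_{I'}(i\alpha(t)-n_i)\,dt.
$$
Since $i\alpha-n_i=\int_0^1\lfloor i\alpha-n_i+\xi\rfloor\,d\xi$, taking differences gives (5.2). □

**Corollary 5.1** *Under the assumptions of Theorem 5.1(ii) with $\ell=2$, the number $K_h$ of mode switches in $I$ satisfies*
$$
hK_h\to2\int_I\min\{\alpha,1-\alpha\}\,dt.\tag{5.4}
$$
*No binary words converging weakly to $\alpha$ have a larger upper limit of $hK_h$.*

*Proof* By (5.1), $\nu_\alpha(01)=\nu_\alpha(10)=\min\{\alpha,1-\alpha\}$. In any binary word, the number of switches is at most twice the number of occurrences of either letter. Apply this bound on each interval of a partition of $I$, let $h\to0$, and refine the partition. □

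**Corollary 5.2** *Let $u_k^*$ be the control generated by the time-space scheme of [13] with space step $k$, on a polyhedron that contains $z$ and is invariant under the Euler steps. Along a convergent subsequence, and under the respective assumptions on the arc and on $\alpha$, the limits (5.2) and (5.4) hold if $k=o(h^4)$. Theorems 3.1 and 4.1 apply if $k=o(h^5)$.*

*Proof* Theorem 4.3 of [13] states that $|J^h(u_k^*)-w_h(z,0)|\le Ck/h^2$, with $C$ independent of $h$ and $k$. This is $o(h^2)$ in the first case and $o(h^3)$ in the second. □

### 5.2 Examples

We use the Euler scheme and cut off the data away from the reachable set. The costate of $y$ is denoted by $p$.

**Example 5.1** (A double well) Let $y'=u\in[-2,2]$, $L=(u^2-1)^2+(y-\phi(t))^2$, $\psi=0$ and $z=\phi(0)$, where $\phi$ is smooth and $|\phi'|<1$. The relaxed optimum is $y=\phi$, with $p=0$. Assumptions (A1) and (A2) hold with
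$$
a_0=-1,\qquad a_1=1,\qquad \gamma=8,\qquad \alpha=\tfrac12(1+\phi').
$$
If $\phi'\neq0$ almost everywhere, every discrete optimal control changes sign $h^{-1}\big(\int_0^T(1-|\phi'|)dt+o(1)\big)$ times.

**Example 5.2** (Harvesting) Consider Clark's fishery model [8], which is also a test problem in [4], with a terminal value for the stock:
$$
y'=y(1-y)-2uy,\quad u\in[0,1],\quad L=(1-4y)u,\quad \psi=\tfrac12\ln y-2y,\quad z=\tfrac58 .
$$
Eliminating $u$ gives $J=\text{const}+2\int_0^T(y-\frac58)^2dt$. The optimal control is thus the constant $\bar u=\frac3{16}$. We find $p=-\frac65$, $\gamma=\frac{25}4$ and $\kappa=2$, so (B1) holds.

By (5.1), $\nu_{3/16}(100001)=\frac2{16}$ and $\nu_{3/16}(1000001)=\frac1{16}$. On compact subintervals of $(0,T)$, with boundedly many exceptions, dynamic programming therefore harvests at full effort in isolated steps and not at all in between. Successive harvests are five or six steps apart, and the shorter gap is asymptotically twice as frequent.

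**Example 5.3** (The tolerances are sharp) Let $y'=u-\alpha$, $\mathbb U=\{0,1\}$, $L=y^2$, $\psi=0$ and $z=0$, with $\alpha\in(0,\frac12)$ irrational. Assumptions (A1) and (A2) hold with $\gamma=2$.

Sum-up rounding of $\alpha$ on the grid of step $2h$ gives $y_j=O(h)$, so its cost is $O(h^2)$. Its ones come in pairs, and it has at most $\alpha N+O(1)$ switches, whereas (5.4) gives $2\alpha N+o(N)$. Thus $o(h^2)$ cannot be replaced by $O(h^2)$ in Theorem 5.1(ii).

Similarly, in the optimal word, move a letter $1$ near time $T/2$ next to the following $1$. This alters boundedly many $y_j$, which remain $O(h)$, so it costs $O(h^3)$. It creates the block $11$, which (1.3) forbids when $\alpha<\frac12$. Thus a tolerance $O(h^3)$ does not suffice for the rounding law.

**Example 5.4** (A rational density) Let $y'=u\in\{-1,1\}$, $x'=y$, $L=y^2+x^2$, $\psi=0$ and $x(0)=y(0)=0$. Assumptions (A1) and (A2) hold with $\gamma=8$ and $\alpha=\frac12$. Writing $y_j=hY_j$ and $x_j=h^2Q_j$, we have
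$$
J^h=h^3\sum_{j<N}Y_j^2+h^5\sum_{j<N}Q_j^2,\qquad Y_j\equiv j \pmod 2,\qquad Q_{j+1}=Q_j+Y_j.
$$
The first term is minimal exactly when $Y_j=0$ for all even $j<N$. Any other sequence increases it by at least $4h^3$. Among the minimizers of the first term there is one with $|Q_j|\le1$, whose second term is at most $Th^4$. So, for small $h$, every optimal control minimizes the first term.

For such controls, $Q_{2i+1}=Q_{2i}$ and $Q_{2i+2}=Q_{2i}\pm1$. Minimizing the second term then forces $Q_{4i}=0$ for $4i<N$. Apart from its last few steps, every optimal control is therefore made of the blocks $(1,-1,-1,1)$ and $(-1,1,1,-1)$. It has at most $\frac34N+O(1)$ switches, while (5.4) would give $N+o(N)$. The arithmetic condition in Theorem 5.1 cannot be omitted.

## 6 Concluding remarks and future works

On the arcs considered here, the oscillations produced by dynamic programming follow a rounding rule. Away from rational densities, their local patterns depend only on $\alpha(t)$. Under (A1) and (A2), they do not depend on the dimension, on the one-step scheme, or on the way ties are broken.

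Several questions remain. The theorems do not determine the initial phase in (1.3) or the behaviour at the ends of an arc. They do not cover mixtures of three or more isolated minimizers, arcs with $\gamma=0$, or, on control sets with more than two points, affine arcs on which $\kappa$ vanishes and $F_1$ is not constant. Finally, the conditions on $k$ in Corollary 5.2 come from a general estimate for Lipschitz data, and we do not claim that they are sharp.
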